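# Crossed Cascades and Sparse Edge Losses: Wasserstein Guarantees for Cycle-Aware Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which edge lengths a dimensionality reduction must preserve in order to preserve Rips persistent homology. Clémot, Digne and Tierny proved that the loss of *Topological Autoencoders* (TopoAE) bounds the Wasserstein distance between $0$-dimensional persistence diagrams, and asked whether their *cascade distortion* does the same in dimension $1$. First, we show that it does not, using seven points in the plane. Next, we extend their bound to every homology dimension and every Wasserstein exponent, with the same constant $1$, by filling the cycles of each point cloud in the other one as well. Finally, we consider losses in which, as in TopoAE, each cloud selects its edges by itself. For $n$ points of bounded doubling dimension, $O(n\log n)$ terms suffice to bound the Wasserstein distance in dimension $1$, and this is optimal. Such losses need $n^{2-o(1)}$ terms in dimension $2$, and $\Omega(n^2)$ terms in each higher dimension.

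## I. Introduction

Dimensionality reduction replaces a point cloud $X$ by a cloud $Z$ in a smaller space. The clusters and loops seen in $Z$ are informative only if they reflect those of $X$. These features are recorded by the persistent homology of the Rips filtration, written $\mathrm{PH}^k$ in dimension $k$.

TopoAE [2] encourages this agreement by penalizing the length errors on the minimum spanning trees of $X$ and $Z$. Clémot, Digne and Tierny [1, Lemma 1] justified this loss: it dominates the squared Wasserstein distance between the $\mathrm{PH}^0$ diagrams, and in general position its vanishing forces the same persistence pairs.

Cycles are harder to control. It is shown in [1] that preserving the edges which create and kill $\mathrm{PH}^1$ classes is not enough. The cascade distortion was introduced there as a remedy, and whether it bounds the Wasserstein distance was left open.

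We settle this question and extend the guarantee of [1] beyond $\mathrm{PH}^0$. Our contributions are as follows.

1. *A counter-example for the cascade distortion (Sec. IV).* This loss, even when symmetrized, can vanish although $X$ has a persistent cycle and $Z$ has none.
2. *A Wasserstein bound in every dimension (Theorem 1).* The *crossed cascade distortion* bounds the Wasserstein distance with constant $1$, for arbitrary clouds. Its $0$-dimensional case implies [1, Lemma 1].
3. *A sparse loss for cycles (Theorem 2).* The crossed loss selects its terms from both clouds together. For $\mathrm{PH}^1$ this can be avoided: each cloud can select its own list of edges, of length $O(n\log n)$ in bounded doubling dimension, whatever the ambient dimension and the spread.
4. *Lower bounds (Theorem 3).* The length $n\log n$ is optimal. For $\mathrm{PH}^k$ with $k\ge2$, no length $O(n^{2-\alpha})$ with $\alpha>0$ is possible.

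## II. Related work

Earlier work falls into two groups: losses with topological guarantees, and tools for the stability and sparsification of filtrations.

### A. Topology-aware losses

Carrière et al. [3] optimize the Wasserstein distance itself, which ignores the correspondence between data points. Manifold-matching autoencoders [6] match full distance matrices. The representation topology divergence [4], [5] is computed from the barcodes of an auxiliary graph that mixes the two distance matrices, and its vanishing implies equal diagrams. From these two papers we take the idea of comparing two clouds through an entrywise extremum of their distance matrices.

For losses on selected edge lengths, the closest result is [1, Lemma 1]. We know of no earlier extension of it to $\mathrm{PH}^1$, and of no lower bound on the size of such losses.

### B. Stability and sparsification

Skraba and Turner [7] proved cellular and algebraic Wasserstein stability theorems; see also [8] for a formulation in terms of presentations. Lemmas 1 and 2 below are adaptations of their results, with proofs included for completeness. Our fillings lie in the minimal spanning acycles of [9].

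Sheehy's filtrations [10] have linear size in bounded doubling dimension, but are approximate. The reduced and distilled complexes [11], [12] are exact, but concern one cloud at a time.

The routes of Sec. VI-A combine ideas from pair decompositions [13], [14], net trees [15] and heavy-child representatives [16]. Goff [17] analyzed Rips homology through the bipartite graphs between small clusters, and constructed complexes with large Betti numbers. Lemma 5 and Sec. VII follow that point of view. For $\mathrm{PH}^2$ we use the graphs of Ruzsa and Szemerédi [18].

## III. Background

This section fixes the notation and collects the facts used later. See [20] for an introduction to persistence.

### A. Point clouds and diagrams

The clouds $X$ and $Z$ each consist of $n\ge2$ distinct points, indexed by a common vertex set $V$. A simplex is a nonempty subset of $V$. We write $f(\sigma)$ and $g(\sigma)$ for its diameters in $X$ and $Z$, and set $\mathrm{Rips}_r(f)=\{\sigma: f(\sigma)\le r\}$. The *error* of an edge is
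$$\varepsilon(e)=|f(e)-g(e)|.$$
A cloud is in *general position* if its edge lengths are distinct. This is assumed only where stated. Theorems 1 and 2 hold for arbitrary finite metric spaces.

The *doubling constant* $\lambda_X\ge2$ is the least integer such that every subset of $X$ splits into at most $\lambda_X$ parts of at most half its diameter. A $3\times3$ grid shows that $\lambda_Z\le9$ for planar $Z$.

Homology is reduced, with coefficients in $\mathbb F=\mathbb Z/2$. Reduction only removes the point $(0,\infty)$ shared by all $0$-dimensional diagrams. For $1\le p<\infty$, let $\mathcal W_p$ be the $p$-Wasserstein distance with ground metric $\ell_p$, where points may be matched to the diagonal. We write $\mathrm{PDW}^k_p(X,Z)$ for this distance between the $k$-dimensional Rips diagrams. For a persistence module $M$, we write $\|M\|_p$ for the $\ell_p$ norm of its bar lengths.

### B. Cascades

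Order the simplices of a cloud by diameter, with faces first. The persistence algorithm pairs certain $k$-simplices $\tau$ with $(k+1)$-simplices $\sigma$, and the latter are called *negative*. It also produces a chain $\mathrm{cascade}[\sigma]$, the sum of $\sigma$ and some earlier negative simplices, whose boundary has $\tau$ as its youngest simplex.

If the pair has positive persistence, this boundary is a *persistent generator*. The longest edges of $\tau$ and $\sigma$ (of $\sigma$ alone if $k=0$) are then the *critical edges* of the pair. Two standard facts hold for every $r\ge 0$.

* **(F1)** The persistent generators contained in $\mathrm{Rips}_r$ span its homology.
* **(F2)** The boundaries of the negative $(k+1)$-simplices of $\mathrm{Rips}_r$ form a basis of its $k$-boundaries.

### C. Topological autoencoder losses

An *edge rule* $E$ assigns to each cloud a list of edges, depending on that cloud alone. Repetitions are allowed and count toward the length of the list. The associated loss is
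$$\mathcal L_E(X,Z)=\sum_{e\in E(X)}\varepsilon(e)^2+\sum_{e\in E(Z)}\varepsilon(e)^2 .$$
The TopoAE loss $\mathcal L^0_{\mathrm{TAE}}$ is obtained for the minimum spanning tree, $E=\mathsf{MST}$. The bound of [1, Lemma 1] is
$$\mathrm{PDW}^0_2(X,Z)^2\le \mathcal L^0_{\mathrm{TAE}}(X,Z).\tag{1}$$

Let $\mathsf{GCS}^1(X)$ be the set of edges in the cascades of the $\mathrm{PH}^0$ and $\mathrm{PH}^1$ pairs of positive persistence. Let $\pi^1(X)\subseteq\mathsf{GCS}^1(X)$ be the set of their critical edges. The cascade distortion of [1] is
$$\mathcal L^1_{\mathrm{CD}}(X,Z)=\sum_{e\in \mathsf{GCS}^1(X)}\varepsilon(e)^2+\sum_{e\in \pi^1(Z)}\varepsilon(e)^2 .$$
It is at most its symmetrized version $\mathcal L_{\mathsf{GCS}^1}$.

### D. Stability

We need the cellular stability theorem of [7] for subspaces of chains. Let $\Sigma_0,\Sigma_1$ be disjoint finite sets and let $\partial:\mathbb F^{\Sigma_1}\to\mathbb F^{\Sigma_0}$ be linear. Let $W\subseteq\mathbb F^{\Sigma_1}$ be a subspace, and put $U=\partial W$.

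A real function $u$ on $\Sigma_0\cup\Sigma_1$ is *monotone* if $u(\tau)\le u(\sigma)$ whenever $\tau$ occurs in $\partial\sigma$. It defines a module $M^u_r=U_r/\partial W_r$, where $U_r$ and $W_r$ consist of the vectors of $U$ and $W$ supported on $\{u\le r\}$.

**Lemma 1.** *Let $S$ be the set of elements occurring in some vector of $U$ or $W$. For monotone $u$ and $v$,*
$$\mathcal W_p(M^u,M^v)^p\le\sum_{\sigma\in S}|u(\sigma)-v(\sigma)|^p .$$

*Proof.* Put $u_t=(1-t)u+tv$. Divide $[0,1]$ into finitely many closed intervals, on each of which a single total order, with faces first, sorts the values of $u_t$.

Fix such an interval $[t_0,t_1]$ and insert the elements in its order. An element of $\Sigma_0$ raises the dimension of the current part of $U$ by at most one, and an element of $\Sigma_1$ does the same for $W$. Elements outside $S$ change nothing. The bars of the resulting module therefore give disjoint pairs $(\tau,\sigma)$ of elements of $S$.

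For $t\in[t_0,t_1]$, the diagram of $M^{u_t}$ consists of the points $(u_t(\tau),u_t(\sigma))$, up to points on the diagonal. Matching these points at $t_0$ and $t_1$ costs at most $(t_1-t_0)\|(u-v)|_S\|_p$. Summing over the intervals proves the lemma. ∎

Write $\mathcal Z^f_r$ and $\mathcal B^f_r$ for the $1$-cycles and $1$-boundaries of $\mathrm{Rips}_r(f)$, and put $\mathcal H^f=\mathcal Z^f/\mathcal B^f$.

**Lemma 2.** *Let $h\ge f$ be metrics on $V$, and let $\phi:\mathcal H^h\to\mathcal H^f$ be induced by inclusion. Then*
$$\mathcal W_p(\mathcal H^h,\mathcal H^f)\le\|\ker\phi\|_p+\|\operatorname{coker}\phi\|_p .$$

*Proof.* All filtrations below start at zero and exhaust the cycle space of the complete graph on $V$. Like any two flags, two such filtrations $F'\subseteq F$ have a common adapted basis. If its vectors enter $F$ at times $t_j$ and $F'$ at times $t'_j$, then $F/F'$ has bars $[t_j,t_j')$.

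A quotient of nested filtrations has the form $M^u$. Indeed, take for $\Sigma_0$ and $\Sigma_1$ bases adapted to the numerator and the denominator. Take for $\partial$ the change of basis, for $W$ the whole space, and for $u$ the entry times. By Lemma 1, enlarging the numerator or the denominator from $F'$ to $F$ moves the diagram by at most $\|F/F'\|_p$.

Apply this to the two arrows in
$$\frac{\mathcal Z^h}{\mathcal B^h}\longrightarrow\frac{\mathcal Z^h}{\mathcal Z^h\cap\mathcal B^f}\cong\frac{\mathcal Z^h+\mathcal B^f}{\mathcal B^f}\longrightarrow\frac{\mathcal Z^f}{\mathcal B^f}.$$
The corresponding modules $F/F'$ are $\ker\phi$ and $\operatorname{coker}\phi$. ∎

## IV. Cascade Distortion Analysis

This section answers the question of [1] in the negative. A point that plays no role in a cycle of $X$ can move into its hole and make it disappear. The cycle then leaves no critical edge in $Z$ to reveal the change.

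**Lemma 3.** *There are planar clouds $X,Z$ of seven points, in general position, with*
$$\mathcal L^1_{\mathrm{CD}}(X,Z)=\mathcal L_{\mathsf{GCS}^1}(X,Z)=0,\qquad \mathrm{PDW}^1_2(X,Z)=\frac{\sqrt{442}-\sqrt{218}}{\sqrt2}>4 .$$
*This holds for every ordering of the triangles of equal diameter.*

*Proof.* In both clouds, place the vertices $1,\dots,6$ at
$$(10,0),\ (6,9),\ (-4,11),\ (-12,2),\ (-9,-9),\ (3,-13).$$
Place vertex $0$ at $(20,0)$ in $X$ and at $(0,0)$ in $Z$. The squared distances are:

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 0 in $X$ | 100 | 277 | 697 | 1028 | 922 | 458 |
| 0 in $Z$ | 100 | 117 | 137 | 148 | 162 | 178 |
| 1 | | 97 | 317 | 488 | 442 | 218 |
| 2 | | | 104 | 373 | 549 | 493 |
| 3 | | | | 145 | 425 | 625 |
| 4 | | | | | 130 | 450 |
| 5 | | | | | | 160 |

Both minimum spanning trees are the path $0123456$. Only the edges $02,\dots,06$ have nonzero error.

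The longest side of a triangle creates no $\mathrm{PH}^1$ class of positive persistence. The nine chords of the hexagon $123456$ are the longest sides of the triangles
$$123,\ 234,\ 345,\ 456,\ 156,\ 126,\ 124,\ 235,\ 346 .$$

In $Z$, the edge $0i$ with $i\ge2$ is the longest side of $\{0,i-1,i\}$, and $16$ is the longest side of $016$. So the $\mathrm{PH}^1$ diagram of $Z$ is empty, and $\mathsf{GCS}^1(Z)$ is the path.

In $X$, the edge $0i$ with $i\ge2$ is the longest side of $\{0,1,i\}$. The only class is therefore the hexagon, created by $16$ at $\sqrt{218}$. The edge $16$ lies in no triangle before $\sqrt{442}$, when $123+345+135+156$ fills the hexagon. The diagram of $X$ is thus $\{(\sqrt{218},\sqrt{442})\}$.

The cascade of this pair lies in $\mathrm{Rips}_{\sqrt{442}}(f)$, where the only triangle containing vertex $0$ is $012$. If the cascade contained $012$, its boundary would contain $02$, which is younger than $16$. This is impossible. Hence $\mathsf{GCS}^1(X)$ also avoids $02,\dots,06$, and both losses vanish. ∎

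## V. Crossed Cascade Distortion

This section identifies the terms missing from the cascade distortion, and generalizes (1) to all dimensions.

### A. Formulation

The full simplex on $V$ is acyclic. By (F2), every $k$-cycle $z$ is therefore the boundary of a unique chain $\mathrm{fill}_X(z)$ made of negative simplices of $X$. The map $\mathrm{fill}_X$ is linear, and (F2) also gives
$$z\text{ bounds in }\mathrm{Rips}_r(f)\iff \mathrm{fill}_X(z)\text{ lies in }\mathrm{Rips}_r(f).\tag{2}$$

This chain can be read from the persistence computation of $X$. Cancel the youngest simplex of $z$ with the boundary of its partner's cascade, repeat until nothing is left, and sum the cascades used. When $z$ is a persistent generator of $X$, the result is its own cascade. When $z$ is a persistent generator of $Z$, we call the result a *crossed cascade*. The map $\mathrm{fill}_Z$ is defined likewise.

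Let $S^k(X,Z)$ be the set of simplices occurring in $z$, $\mathrm{fill}_X(z)$ or $\mathrm{fill}_Z(z)$, for some $k$-dimensional persistent generator $z$ of either cloud. Let $\varepsilon(\sigma)$ be the largest error of an edge of $\sigma$, with $\varepsilon=0$ on vertices. The *crossed cascade distortion* is
$$\mathcal L^d_{\mathrm{CCD}}(X,Z)=\sum_{k=0}^d\ \sum_{\sigma\in S^k(X,Z)}\varepsilon(\sigma)^2 .$$
Each of its terms is the squared error of one edge.

### B. Relation to the Wasserstein distance

**Theorem 1.** *For any clouds $X,Z$ of equal size, any $k\ge0$ and any $1\le p<\infty$,*
$$\mathrm{PDW}^k_p(X,Z)^p\le\sum_{\sigma\in S^k(X,Z)}|f(\sigma)-g(\sigma)|^p .$$
*In particular,*
$$\sum_{k=0}^d\mathrm{PDW}^k_2(X,Z)^2\le\mathcal L^d_{\mathrm{CCD}}(X,Z).$$
*If this loss is zero, the diagrams agree in all dimensions up to $d$. In general position, each of their points then has the same critical edges in both clouds.*

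*Proof.* Let $U$ be the span of the $k$-dimensional persistent generators of both clouds, and put
$$W=\mathrm{fill}_X(U)+\mathrm{fill}_Z(U).$$
Then $\partial W=U$, and all vectors of $U$ and $W$ are supported on $S^k(X,Z)$. With the notation of Lemma 1, consider the natural map
$$M^f_r=U_r/\partial W_r\longrightarrow H_k(\mathrm{Rips}_r(f)).$$
It is surjective by (F1). If $z\in U_r$ bounds in $\mathrm{Rips}_r(f)$, then $\mathrm{fill}_X(z)\in W_r$ by (2), so $z\in\partial W_r$. The map is therefore injective too.

Thus $M^f$ is the $\mathrm{PH}^k$ module of $X$. By symmetry, the same spaces $U$ and $W$ make $M^g$ the $\mathrm{PH}^k$ module of $Z$. Lemma 1 gives the first inequality. The second follows from $|f(\sigma)-g(\sigma)|\le\varepsilon(\sigma)$.

Suppose now that the loss is zero. Each critical edge of $X$ in dimension $k\le d$ lies in a simplex of $S^k(X,Z)$, so it has the same length in $Z$. In general position it is the only edge of $Z$ of that length. It is therefore the corresponding critical edge of $Z$. ∎

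### C. Relation to TopoAE and TopoAE++

The negative edges of a cloud form its minimum spanning tree, and each occurs in its own cascade. The edges of $S^0(X,Z)$ are therefore $\mathsf{MST}(X)\cup\mathsf{MST}(Z)$. Hence $\mathcal L^0_{\mathrm{CCD}}\le\mathcal L^0_{\mathrm{TAE}}$, and the case $k=0$, $p=2$ of Theorem 1 implies [1, Lemma 1].

If the generators of the two clouds span the same space, every crossed cascade is a sum of ordinary cascades. In that case the ordinary cascades and their boundaries already control the Wasserstein distance.

In the example of Lemma 3, the crossed cascade of the hexagon in $Z$ consists of the six triangles around vertex $0$. It contains all the edges that the cascade distortion missed.

## VI. Sparse edge loss for cycles

This section constructs an edge rule with a Wasserstein guarantee for $\mathrm{PH}^1$. As in TopoAE, the list of the input cloud is fixed once and serves for every embedding.

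### A. Geometrical results

We first replace every edge of $X$ by a path of at most three edges taken from a sparse graph.

**Lemma 4.** *There are edge sets $O(v)$, for $v\in V$, of size at most $9\lambda_X^7\log_2n$, with the following property. The endpoints of every edge can be named $a,b$, and vertices $c,o$ can be chosen, so that*
$$f(bc)\le f(ab),\qquad f(\{a,c,o\})\le f(ab)/6,\tag{3}$$
*with $bc,co\in O(b)$ and $oa\in O(a)$. The vertices $a,c,o$ may coincide, and degenerate edges are omitted.*

*Proof.* Define nets $P_i$ for $i\in\mathbb Z$. If $2^{i-2}$ is smaller than every distance, put $P_i=V$. Otherwise let $P_i$ be a maximal subset of $P_{i-1}$ with pairwise distances greater than $2^{i-2}$. Give each point of $P_{i-1}$ a parent in $P_i$ within distance $2^{i-2}$.

A *level-$i$ cluster* is the set of vertices with a given ancestor in $P_i$. It lies within $2^{i-1}$ of that ancestor, so its diameter is at most $2^i$.

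The *hub* of a singleton cluster is its vertex. Any other cluster inherits the hub of a largest cluster of the previous level that it contains. Along the clusters containing a fixed vertex $a$, the size at least doubles whenever the hub changes. These clusters therefore have at most $\log_2n$ hubs other than $a$. Put the edges from $a$ to these hubs in $O(a)$.

Let $\mu_i(v)$ be the number of points within distance $2^i$ of $v$. Given an edge, choose $i$ so that its length lies in $[6\cdot2^i,12\cdot2^i)$, and name its endpoints so that $\mu_i(b)\le\mu_i(a)$. Let $A$ be the level-$i$ cluster of $a$ and let $o$ be its hub. Let $c$ be a point of $A$ nearest to $b$, chosen as a function of $(b,A)$. Then (3) holds. Add $bc$ and $co$ to $O(b)$.

It remains to count these additions for fixed $b$. The balls of radius $2^i$ around $a$ and $b$ are disjoint and lie within $2^{i+4}$ of $b$. Hence $\mu_{i+4}(b)\ge2\mu_i(b)$. This can hold for at most $\log_2n$ values of $i$ in each residue class modulo $4$.

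For fixed $b$ and $i$, the ancestors of the possible clusters $A$ form a set of diameter at most $25\cdot2^i$, with pairwise distances greater than $2^{i-2}$. Seven halvings separate them, so there are at most $\lambda_X^7$ of them. In total, $|O(b)|\le(1+8\lambda_X^7)\log_2n$. ∎

We call $bc,co,oa$ the *route* of $e=ab$. Set $\rho e=bc+co+oa$ and extend $\rho$ linearly. Reading degenerate simplices as zero, we have
$$e+\rho e=\partial(abc+aco).\tag{4}$$
By (3), both triangles have diameter at most $f(e)$. Consequently,
$$z+\rho z\in\mathcal B^f_r\quad\text{for every $1$-chain $z$ of }\mathrm{Rips}_r(f).\tag{5}$$

### B. Formulation

Scan the triangles by nondecreasing diameter. Keep a triangle $\tau$ if $\rho\partial\tau$ is outside the span of the corresponding vectors of the triangles already kept. Let $T$ be the resulting set, and put $T_r=\{\tau\in T:f(\tau)\le r\}$. By construction,
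$$\{\rho\partial\tau:\tau\in T_r\}\ \text{ is a basis of }\ \rho\mathcal B^f_r.\tag{6}$$

The *route list* $\mathsf R(X)$ has two kinds of entries:

* for each vertex $v$, the edges of $O(v)$, called *base entries*;
* for each $\tau\in T$, its three edges and their routes, which makes at most twelve entries.

The vectors $\rho\partial\tau$ are supported on base entries, so $|T|\le\sum_v|O(v)|$. The length of $\mathsf R(X)$ is therefore at most $117\lambda_X^7n\log_2n$.

**Theorem 2.** *For any clouds $X,Z$ of equal size and any $1\le p<\infty$,*
$$\mathrm{PDW}^1_p(X,Z)\le300\,\Lambda_p^{1/p},\qquad\text{where}\quad
\Lambda_p=\lambda_X^6\sum_{e\in\mathsf R(X)}\varepsilon(e)^p+\lambda_Z^6\sum_{e\in\mathsf R(Z)}\varepsilon(e)^p .$$
*If $\Lambda_p=0$, the inclusions of $\mathrm{Rips}_r(f)\cap\mathrm{Rips}_r(g)$ into both complexes induce isomorphisms on $H_1$, for every $r$. In general position, each diagram point then has the same critical edges in both clouds.*

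The weights can be absorbed into the lists. Let $E(X)$ consist of $\mathsf{MST}(X)$ and $300^2\lambda_X^6$ copies of $\mathsf R(X)$. Together with (1), Theorem 2 gives the following.

**Corollary 1.** *There is an edge rule $E$, with lists of length $O(\lambda_X^{13}n\log n)$, such that any clouds $X,Z$ of equal size satisfy*
$$\mathrm{PDW}^0_2(X,Z)^2+\mathrm{PDW}^1_2(X,Z)^2\le\mathcal L_E(X,Z).$$

### C. Relation to the Wasserstein distance

To prove Theorem 2, we compare both clouds with the metric $h=\max(f,g)$. Its Rips complexes are the intersections of theirs.

For $0<r\le s$, call an edge $e$ *bad* if $[r,s]$ is contained in one of the two intervals
$$\bigl[\min(f(e),g(e)),\,h(e)\bigr),\qquad\bigl[0,\,24\,\varepsilon(e)\bigr).\tag{7}$$
An edge that is not bad satisfies
$$\varepsilon(e)\le s/24,\qquad\text{and}\qquad\min(f(e),g(e))\le r\ \Rightarrow\ h(e)\le s.\tag{8}$$
Let $N_X$ and $N_Z$ be the numbers of bad entries in $\mathsf R(X)$ and $\mathsf R(Z)$, and put
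$$N(r,s)=\lambda_X^6N_X+\lambda_Z^6N_Z.$$

The next lemma limits the number of homology classes that a single bad entry can affect.

**Lemma 5.** *Let $0<r\le s\le2r$. There is a graph $G=G'\cup G''$ in $\mathrm{Rips}_r(h)$ that carries a representative of every class of $\mathcal H^h_r$. The graph $G'$ has maximum degree at most $\min(\lambda_X,\lambda_Z)^6$, and $G''$ has at most $2N(r,s)$ edges.*

*Proof.* By symmetry, assume $\lambda_X\ge\lambda_Z$. We use the routes of $X$. Call a vertex $v$ *regular* if $O(v)$ contains no bad edge. At most $N_X$ vertices are irregular.

If $a$ and $b$ are regular, each edge on the route of $ab$ has error at most $r/12$. Since (3) implies $f(bc)\ge\frac56f(ab)$, we get
$$g(ab)\ge g(bc)-g(co)-g(oa)\ge\tfrac12f(ab)-\tfrac r4 .$$
For regular vertices, $g(ab)\le r/4$ therefore implies $h(ab)\le r$.

Partition $V$ into *blocks* as follows.

* Among the regular vertices, choose a maximal set of centers at pairwise $g$-distance greater than $r/8$. Assign each regular vertex to a center within $g$-distance $r/8$.
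* Among the irregular vertices, do the same with the metric $h$ and the radius $r/2$.

Every block is a simplex of $\mathrm{Rips}_r(h)$.

Consider the blocks that meet the $h$-ball of radius $r$ around a vertex. The centers of the regular ones have $g$-diameter at most $9r/4$. Five halvings separate them, so there are at most $\lambda_Z^5$. The centers of the irregular ones have $h$-diameter at most $3r$. Three halvings in each of $f$ and $g$ separate them, so there are at most $\lambda_X^3\lambda_Z^3\le\lambda_X^6$.

Let $G$ consist of a spanning path in each block and, for each pair of blocks, a maximal matching among the edges of $\mathrm{Rips}_r(h)$ joining them. Any other edge $xy$ of this complex between two blocks shares an endpoint with an edge of their matching, say $xy'$. The triangle $xyy'$ lies in $\mathrm{Rips}_r(h)$, so $xy$ can be replaced by $xy'+y'y$. An edge inside a block can be replaced by a part of the spanning path. Thus every cycle is homologous to a cycle of $G$.

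Let $G'$ consist of the edges of $G$ with two regular endpoints, and $G''$ of the others. Degrees in $G'$ are at most $\lambda_Z^5+1\le\lambda_Z^6$. Degrees in $G$ are at most $\lambda_Z^5+\lambda_X^6+1\le2\lambda_X^6$. Hence $|G''|\le2\lambda_X^6N_X$. ∎

**Lemma 6.** *Let $M$ be the kernel or the cokernel of $\mathcal H^h\to\mathcal H^f$ or of $\mathcal H^h\to\mathcal H^g$. For all $0<r\le s$,*
$$\operatorname{rank}(M_r\to M_s)\le3N(r,s).$$

*Proof.* By symmetry we treat $\mathcal H^h\to\mathcal H^f$, using the routes of $X$.

We may assume $s\le2r$. Otherwise the map factors through $M_{s/2}$. An edge that is bad for $(s/2,s)$ has $24\varepsilon(e)>s$, so it is also bad for $(r,s)$. The bound for $(s/2,s)$ then implies the bound for $(r,s)$.

*Cokernel.* By (5), $M_r$ is spanned by the cycles supported on base entries of $f$-length at most $r$. Those that avoid the bad entries form a subspace of codimension at most $N_X$. By (8) they lie in $\mathcal Z^h_s$, so they vanish in $M_s$.

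*Kernel.* We first claim that
$$f(e)\le r,\quad h(e)\le s,\quad\text{no bad edge on the route of }e\quad\Longrightarrow\quad e+\rho e\in\mathcal B^h_s.\tag{9}$$
Indeed, (3) and (8) give $h(bc)\le s$. They also bound $h(co)$ and $h(oa)$ by $r/6+s/24\le s/2$, whence $h(ac)\le s$. Both triangles in (4) thus lie in $\mathrm{Rips}_s(h)$.

Take $G$ from Lemma 5, and let $\mathcal U$ be the space of cycles of $G$ that belong to $\mathcal B^f_r$. It maps onto $M_r$. By (6), each $z\in\mathcal U$ determines a unique chain $\kappa$ supported on $T_r$ with $\rho z=\rho\partial\kappa$. This chain depends linearly on $z$. Impose the following linear conditions:

1. $z$ avoids $G''$;
2. $z$ avoids the edges of $G'$ whose route contains a bad edge;
3. $\kappa$ avoids the triangles that contribute a bad entry to $\mathsf R(X)$.

The first item makes at most $2N(r,s)$ conditions. An edge in the second item has an endpoint $v$ with a bad edge in $O(v)$. By the degree bound, each bad base entry accounts for at most $\lambda_X^6$ such edges. Each of the other bad entries accounts for one triangle. The last two items therefore make at most $\lambda_X^6N_X\le N(r,s)$ conditions.

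If $z$ satisfies all the conditions, write
$$z=(z+\rho z)+(\rho\partial\kappa+\partial\kappa)+\partial\kappa .$$
By (8), $\kappa$ lies in $\mathrm{Rips}_s(h)$, so the last term belongs to $\mathcal B^h_s$. By (9), so do the first two. Hence $z$ vanishes in $M_s$, and the rank is at most $3N(r,s)$. ∎

*Proof of Theorem 2.* Let $M$ be one of the four modules of Lemma 6, with bar lengths $\ell_j$. For $t\ge0$, the rank of $M_r\to M_{r+t}$ counts the bars containing $[r,r+t]$. The two intervals in (7) have lengths $\varepsilon(e)$ and $24\varepsilon(e)$. Integrating Lemma 6 over $r>0$ therefore gives
$$\sum_j(\ell_j-t)_+\le3\sum_ew_e\bigl[(\varepsilon(e)-t)_++(24\varepsilon(e)-t)_+\bigr].$$
Here $e$ runs over the entries of both lists, and $w_e$ is $\lambda_X^6$ or $\lambda_Z^6$ accordingly.

For $p=1$, take $t=0$. For $p>1$, use the identity
$$\ell^p=p(p-1)\int_0^\infty(\ell-t)_+\,t^{p-2}\,dt.$$
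In both cases $\|M\|_p^p\le3(1+24^p)\Lambda_p\le75^p\Lambda_p$. Lemma 2, applied to $f$ and to $g$, and the triangle inequality now give the bound $4\cdot75\,\Lambda_p^{1/p}$. If $\Lambda_p=0$, all four modules vanish, which gives the isomorphisms.

Finally, we show that every birth or death value $r$ of $X$ is the length of an entry of $\mathsf R(X)$. Take $r'<r$ with no edge length in $(r',r)$.

* If no base entry has length $r$, each cycle $z\in\mathcal Z^f_r$ is homologous to $\rho z\in\mathcal Z^f_{r'}$. No class is born at $r$.
* If no triangle of $T$ has diameter $r$, each $z\in\mathcal Z^f_{r'}\cap\mathcal B^f_r$ satisfies $\rho z\in\rho\mathcal B^f_{r'}\subseteq\mathcal B^f_{r'}$, by (5) and (6). Then $z\in\mathcal B^f_{r'}$, so no class dies at $r$.

In general position, the critical edges are therefore entries of the list. If $\Lambda_p=0$ they keep their lengths, and we conclude as in Theorem 1. ∎

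## VII. Lower bounds

This section shows that the dependence on $n$ in Corollary 1 is optimal, and that no comparable rule exists in higher homology dimensions.

Consider the Euclidean clouds of $n$ points in general position, in any ambient dimension, with doubling constant at most $\lambda$. Call an edge rule *$k$-faithful* on this class if $\mathcal L_E(X,Z)=0$ implies equal $k$-dimensional diagrams. Any Wasserstein bound implies this property. Let $\mathrm{len}_k(n,\lambda)$ be the minimum, over $k$-faithful rules, of the maximum length of a list.

**Theorem 3.** *For fixed $k$ and fixed $\lambda\ge4$,*
$$\mathrm{len}_k(n,\lambda)=\begin{cases}n-1&k=0,\\ \Theta(n\log n)&k=1,\\ n^{2-o(1)}&k=2,\\ \Theta(n^2)&k\ge3.\end{cases}$$
*Without a bound on the doubling constant, the answer for $k=1$ is $\Theta(n^2)$. All the lower bounds hold even if only distinct edges are counted.*

### A. Critical edges are necessary

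Split $V$ into at most $q$ groups, where $q\ge2$. Label the vertices of each group by distinct binary words of a common length $m$. Put $\omega(xy)=1$ if $x$ and $y$ are in different groups. Put $\omega(xy)=3^{-j}$ if they are in the same group and their words first differ at position $j$.

An ordering of all the edges is *admissible* if $\omega$ is nondecreasing along it. Insert the edges in this order, and call an edge *$k$-critical* if the resulting inclusion of clique complexes is not an isomorphism on $H_k$.

**Lemma 7.** *Suppose that an admissible ordering has $k$-critical edges $e_1,\dots,e_N$. Then every $k$-faithful rule for doubling constant $q$ has a list containing all of them.*

*Proof.* Choose $a_0,\dots,a_m>0$ with $2\sum_{i\ge j}a_i^2=9^{-j}$ for $0\le j\le m$. Take orthonormal vectors indexed by a group and a binary word. Send the vertex of group $\gamma$ with word $x$ to
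$$\sum_{j=0}^ma_j\,\mathbf e_{(\gamma,\,x_1\cdots x_j)}.$$
This realizes $\omega$ by affinely independent points. Positive definiteness of the Gram matrix is an open condition, so all lengths close enough to $\omega$ are Euclidean.

Any set of at least two vertices splits, by group or by the first letter that varies, into at most $q$ parts of at most a third of its $\omega$-diameter. Lengths close enough to $\omega$ therefore have doubling constant at most $q$.

Fix a small $\eta>0$, and give the $j$-th edge $e$ of the ordering the length $\omega(e)+j\eta$. For each $t\in\{0,\dots,N\}^N$, lengthen every $e_i$ further by $\eta t_i/(N+1)$, and choose a cloud $X_t$ with these lengths. All these clouds are in general position and have the given edge order.

Suppose that $t$ and $t'$ differ only in coordinate $i$. The length of $e_i$ in $X_t$ is a birth or death value of its $k$-dimensional diagram, and is not an edge length of $X_{t'}$. The two diagrams differ, while $e_i$ is the only edge with nonzero error. One of the two lists must therefore contain $e_i$.

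So, on each grid line in direction $i$, at most one cloud omits $e_i$. The fraction of all clouds that omit $e_i$ is at most $1/(N+1)$. By the union bound, some cloud omits none of $e_1,\dots,e_N$. ∎

### B. Obstacles to shorter lists

*Proof of Theorem 3.* The upper bounds come from (1), Theorem 2, and the rule that lists all edges. For the lower bounds we apply Lemma 7.

*Dimension $0$.* In any ordering, $n-1$ edges merge two components.

*Dimension $1$.* Let $m=\lfloor\log_2n\rfloor$. One group consists of all $2^m$ words, and a second contains the remaining vertices. A *cube edge* joins two words of the first group that differ in exactly one letter. Among edges with equal $\omega$, put the cube edges first.

Let $xy$ be a cube edge whose words differ at position $j$. Suppose that $x$ and $y$ have a common neighbor $z$ when it is inserted. Then $z$ lies in their group and agrees with them before position $j$. At position $j$ it differs from one of them, say $x$. The edge $xz$ precedes $xy$ and has the same value of $\omega$, so it is a cube edge. This forces $z=y$, a contradiction.

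A cube edge thus adds no triangle, and either merges two components or creates a $1$-dimensional class. At least $m2^{m-1}-n+1=\Omega(n\log n)$ edges are $1$-critical.

Without a doubling bound, use $n$ singleton groups and insert a balanced complete bipartite graph first. At least $\lfloor n^2/4\rfloor-n+1$ of its edges are $1$-critical.

*Dimensions $k\ge2$.* In a $(k+1)$-partite graph $F$ with parts $V_0,\dots,V_k$, call a clique *transversal* if it has one vertex in each part. We construct $F$ with $N$ transversal cliques, no two of which share their $V_0V_1$ edge or differ in a single vertex.

* For $k=2$, let $m=\lfloor(n-3)/6\rfloor$. By Behrend's theorem [19], there is a set $Q\subseteq[m]$ of size at least $me^{-O(\sqrt{\log m})}$ with no nontrivial three-term arithmetic progression. Following [18], take disjoint copies of $[m]$, $[2m]$ and $[3m]$ as parts. Let $F$ be the union of the triangles $(x,x+y,x+2y)$ with $x\in[m]$ and $y\in Q$. The absence of progressions excludes any other triangle, and any two vertices of a triangle determine $(x,y)$. Here $N=m|Q|=n^{2-o(1)}$.
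* For $k\ge3$, let $m=\lfloor(n-2k+2)/4\rfloor$. Let $V_0,\dots,V_3$ be copies of $[m]$, and let the other parts be singletons. Join $V_0$ to $V_2$, and $V_1$ to $V_3$, by the identity matching. Join all other pairs of parts completely. The transversal cliques are $(i,j,i,j,\dots)$, so $N=m^2$.

Add isolated vertices to $V_2$ until $F$ has $n-k-1$ vertices. Form a graph $F^+$ by turning each part into a clique and adding vertices $w_0,\dots,w_k$, where $w_i$ is adjacent to every other vertex outside $V_i$.

Every transversal clique $\sigma=\{v_0,\dots,v_k\}$ is a maximal clique of $F^+$. Indeed, $w_i$ is not adjacent to $v_i$, and a further vertex of $V_i$ would give a transversal clique differing from $\sigma$ in one vertex. Moreover, $\sigma\cup\{w_0,\dots,w_k\}$ spans the boundary of a cross-polytope, which is a $k$-cycle containing $\sigma$.

Take as groups the following cliques of $F^+$, the last being empty when $k=2$:
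$$V_0\cup\{w_1\},\qquad V_1\cup\{w_i:i\ne1\},\qquad V_2,\qquad V_3\cup\dots\cup V_k .$$
Insert first the edges inside the groups, sorted by $\omega$. Next insert the other edges of $F^+$, ending with those between $V_0$ and $V_1$. Insert the remaining edges last. This ordering is admissible.

When the edge $v_0v_1$ of $\sigma$ is inserted, the cross-polytope cycle is complete. At that moment $\sigma$ has no proper coface, so every homologous cycle contains $\sigma$. The class does not come from the previous complex, and $v_0v_1$ is $k$-critical. This gives $N$ distinct $k$-critical edges. ∎

### C. Limitations

Our results concern the values of the losses. We have not tested them in training. The constants in Theorem 2 are not optimized, and the constant $1$ in Corollary 1 comes from repeating entries.

The two losses have different costs. The crossed loss constrains only generators and their fillings, but we do not prove that it is sparse. The route list is sparse but more rigid: by (3), a zero loss forces all distances to agree within a factor $4/3$.

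The lower bounds use two clouds of small doubling constant and high ambient dimension. They do not rule out shorter lists when $Z$ is required to be planar.

## VIII. Conclusion

The cascade distortion does not bound the Wasserstein distance, but the guarantee known for $\mathrm{PH}^0$ extends in two ways. With crossed cascades, it holds in every homology dimension with constant $1$. With lists selected separately by each cloud, it holds for $\mathrm{PH}^1$ with the optimal number $\Theta(n\log n)$ of terms in bounded doubling dimension, while higher dimensions require nearly quadratic lists. Two questions remain: whether $O(n)$ terms suffice for planar embeddings, and the exact order of $\mathrm{len}_2(n,\lambda)$.
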